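# Removing All Definable Bias in Estimating the Extreme-value Index

Claude

*Autonomous unpublished manuscript*

**Abstract**

With the best number of upper order statistics, the usual estimators of the extreme-value index converge at a rate set by a second order parameter. This parameter changes with the scale of measurement, and when it is zero the rate is slower than any power of $n$. We show that bias given by a non-oscillating formula has no effect on the attainable exponent, even when the formula is unknown. A formula here is a function definable, with arbitrary real parameters, in a fixed o-minimal structure generated by the exponential and countably many further functions.

We construct one estimator that is consistent for every fixed distribution in a domain of attraction. If some formula gives the level exceeded with probability $1/t$, up to a relative error $O(t^{-\beta})$ in that probability, its error is almost surely at most $n^{-\beta/(1+2\beta)+o(1)}$. This exponent cannot be improved. If the tail quantile function is itself a formula, the estimator is $\sqrt n$-consistent. We obtain corresponding bounds for high quantiles and for the endpoint. The results are not uniform in the distribution, and the estimator is a theoretical construction.

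*Key words & phrases:* Pickands estimator, bias reduction, second order condition, o-minimal structure, high quantile.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent with distribution function $F\in D(G_\gamma)$, $\gamma\in\mathbb R$, and with order statistics $X_{n,1}\le\dots\le X_{n,n}$. Let $U$ be the left-continuous inverse of $1/(1-F)$. A typical estimator of $\gamma$ is that of Pickands,

$$\log\frac{X_{n,n-[k/e^2]}-X_{n,n-[k/e]}}{X_{n,n-[k/e]}-X_{n,n-[k]}}. \tag{1.1}$$

If its bias behaves like $(n/k)^\rho$ with $\rho<0$, the best $k$ leaves an error of order $n^{\rho/(1-2\rho)}$. Draisma, de Haan, Peng and Pereira (1999) find this $k$ by a double bootstrap, for (1.1) and for the moment estimator. For $\gamma>0$ see Drees and Kaufmann (1998) and Danielsson et al. (2001).

The appendix of Draisma et al. shows that $\rho$ is not intrinsic to the problem. On passing from $U$ to $\log U$ it may turn into $\gamma$, $-\gamma$ or $0$, and the second order condition may be lost altogether. For this reason they exclude $\gamma=0$ and $\gamma=\rho$, although these cases contain their wave height application and three of their seven test distributions. This raises a question. What rate is attainable if one does not know on which scale, or in which form, the tail is simple?

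Later work takes two directions.

* Adaptive choices of $k$ come within iterated logarithms of $n^{\rho/(1-2\rho)}$ under weak conditions when $\gamma>0$ (Carpentier and Kim (2015); Boucheron and Thomas (2015); Lederer et al. (2025)). This rate is minimax over suitable neighbourhoods of the Pareto and generalized Pareto laws (Hall and Welsh (1984); Drees (1998)).
* Bias reduction removes terms of a prescribed form (Feuerverger and Hall (1999); Beirlant et al. (2009); Cai et al. (2013)). For $\gamma>0$, Zhou (2026) removes any fixed number of terms $t^\rho,t^{2\rho},\dots$ with unknown $\rho<0$, and obtains uniform guarantees.

None of these methods gives a polynomial rate for a tail such as $x^{-\alpha}\log x$.

We show that a single estimator removes all bias that can be written as a formula. The formula may have any length and any number of unknown parameters. It may involve powers, iterated logarithms, implicit equations and changes of scale. The rate is determined by the part of the tail that no formula describes, and it is $n^{-1/2}$ if there is no such part.

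Consistent model selection alone does not give this. The index is not a continuous functional of $F$, logarithmic terms are almost collinear with it, and a nonparametric remainder leaves some parameters unidentified. The main step is Lemma 5.5. It says that, locally, finitely many consecutive values of a formula determine its whole continuation, with only polynomial amplification of exponentially small errors.

Several ingredients are borrowed. Scanning a countable list of closed hypotheses goes back to Cover (1973) and Dembo and Peres (1994); see Barron and Cover (1991) for densities. Intersecting confidence intervals is the method of Lepski (1990) and Goldenshluger and Nemirovski (1997). The elimination in Lemma 5.4 is that of the E-algorithm (Brezinski (1980)). Identification of a tame family from finitely many values appears in Sontag (2002).

Section 2 describes the estimator. Sections 3 and 4 state the results for the index and for high quantiles, and Section 5 proves them. Section 6 gives examples. The appendix relates our condition to second order conditions.

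## 2 Outline

Fix countably many real functions of one or more variables, among them $\exp$. A set or function is *definable* if it can be described by means of these functions, $+$, $\cdot$, $<$, real constants, logical connectives and quantifiers over the reals. It is *0-definable* if only rational constants are needed. There are countably many 0-definable functions. Composition, inversion, differentiation and passage to a limit preserve definability.

We assume throughout that this structure is *o-minimal*: every definable subset of $\mathbb R$ is a finite union of points and intervals. Section 6 gives a concrete choice.

Write $L=\log n$ and, for $s>0$,

$$V(s)=U(e^s),\qquad V_n(s)=X_{n,n-[ne^{-s}]}.$$

The letter $W$ denotes a left-continuous nondecreasing function on $(0,\infty)$. Put

$$D_W(s)=W(s+1)-W(s),\qquad p_W(s)=\log\frac{D_W(s+1)}{D_W(s)},$$

with $p_W(s)=0$ if this is undefined. Let $\gamma(W)=\lim_{s\to\infty}p_W(s)$ when the limit exists. Then $\gamma(V)=\gamma$, and $p_{V_n}(s)$ is (1.1) with $k=ne^{-s}$.

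We use two kinds of model. In both, $Q\subset\mathbb R^d$ is a compact box with rational corners, $d\ge0$, and $s_0\ge1$ is an integer.

An *approximate model* consists of $Q$, $s_0$, a rational $r>0$, and a 0-definable function $P$ that is bounded and continuous on $Q\times[s_0,\infty)$. A function $W$ *obeys* it if, for some $\theta\in Q$,

$$D_W(s)>0\quad\text{and}\quad |p_W(s)-P(\theta,s)|\le e^{-rs}\qquad(s>s_0). \tag{2.1}$$

A bounded definable function has a limit at infinity, so $\gamma(W)$ then exists.

An *exact model* consists of $Q$, $s_0$ and a 0-definable function $R$ that is $C^1$ near $Q\times[s_0,\infty)$. We require that, for some $N$ and some $C^1$ function $\Phi$ on $\mathbb R^N$,

$$\gamma(R(\theta,\cdot))=\Phi\big(R(\theta,s_0+1),\dots,R(\theta,s_0+N)\big)\qquad(\theta\in Q), \tag{2.2}$$

and we fix one such $\Phi$. A function $W$ obeys the model if $W=R(\theta,\cdot)$ on $(s_0,\infty)$ for some $\theta\in Q$.

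Arrange all models in one sequence. Fix a function $w(s)\downarrow0$ such that every definable function tending to zero is $o(w)$; see Lemma 5.2. For large $n$ the estimator is defined as follows.

**Step 1:** Put $e_n(s)=Le^{s/2}/\sqrt n$ and $\ell_n=L-4\log L$. Say that $W$ lies in the *band* if

$$V_n(s-e_n(s))\le W(s)\le V_n(s+e_n(s))\qquad(1\le s\le\ell_n).$$

**Step 2:** For $m\le n$, let $\mathcal C_{m,n}$ be the set of functions that lie in the band and obey model $m$. The model *survives* if this set is not empty.

**Step 3:** For each surviving approximate model, take the closed convex hull of $\{\gamma(W):W\in\mathcal C_{m,n}\}$ and widen it by $L/\sqrt n$ on each side. Call the result $I_m$. Let $I_0$ be the closed interval with centre $p_{V_n}(L/2)$ and radius $w(L/2)$.

**Step 4:** Starting from $I_0$, go through the surviving models in order and intersect their intervals. Skip any interval that would make the intersection empty. Stop on reaching a surviving exact model, or after model $n$.

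**Step 5:** If the scan stopped at an exact model, let $\hat\gamma_n$ be the point of the intersection nearest to $\Phi(V_n(s_0+1),\dots,V_n(s_0+N))$. Otherwise let $\hat\gamma_n$ be its midpoint.

By left-continuity, the conditions on $W$ are Borel conditions on its values at countably many points. Hence the estimator is universally measurable.

## 3 Main results for the index

Consider the condition that, for some definable function $T$,

$$t\{1-F(T(t))\}=1+O(t^{-\beta})\qquad(t\to\infty). \tag{3.1}$$

Let $\beta(F)\in[0,\infty]$ be the supremum of the $\beta>0$ for which this holds, with $\beta(F)=0$ if there are none. Put

$$\kappa(F)=\frac{\beta(F)}{1+2\beta(F)},$$

read as $1/2$ when $\beta(F)=\infty$.

Condition (3.1) requires no smoothness of $F$. When $T$ is a power it is the usual neighbourhood of a Pareto law. Unlike $\rho$, the number $\beta(F)$ is unchanged by definable strictly increasing transformations of the data, such as shifts, powers and logarithms.

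**Theorem 3.1.** *Let $F\in D(G_\gamma)$, $\gamma\in\mathbb R$. Then $\hat\gamma_n\to\gamma$ almost surely. Moreover, for every $\delta>0$, almost surely for all large $n$,*

$$|\hat\gamma_n-\gamma|\le n^{-\kappa(F)+\delta}.$$

In particular the estimator attains the exponent of the best scale without being told that scale.

**Corollary 3.1.** *Let $F\in D(G_\gamma)$, and let $\varphi$ be definable and strictly increasing to the left of $U(\infty)$, near that point. Suppose that $\varphi\circ U$ satisfies the second order condition (A.1) with $\rho<0$. Then for every $\delta>0$, almost surely for all large $n$,*

$$|\hat\gamma_n-\gamma|\le n^{\rho/(1-2\rho)+\delta}.$$

**Remark 3.1.** The choices $\varphi(x)=\log x$ and $\varphi(x)=x$ cover the conditions of Sections 3 and 4 of Draisma et al. The cases $\gamma=0$ and $\gamma=\rho$ are now included. For $\varphi=\log$ and $\rho<\gamma<0$, the moment estimator with optimal $k$ has the polynomially slower rate $n^{\gamma/(1-2\gamma)}$.

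When there is no remainder, the same estimator has the parametric rate.

**Theorem 3.2.** *Let $F\in D(G_\gamma)$, $\gamma\in\mathbb R$, and suppose that $U$ is definable on some half-line $(t_0,\infty)$. Then, for some $\sigma^2(F)\in[0,\infty)$,*

$$\sqrt n(\hat\gamma_n-\gamma)\xrightarrow{d}N(0,\sigma^2(F)).$$

The exponent in Theorem 3.1 is sharp, even for fixed distributions. The next result is a fixed-distribution version of the argument of Hall and Welsh (1984).

**Theorem 3.3.** *Let $\tilde\gamma_n$ be any sequence of estimators, and let $0<\beta<\infty$ and $\delta>0$. There are $\gamma>0$ and $F\in D(G_\gamma)$ with $\beta(F)\ge\beta$ such that*

$$\limsup_{n\to\infty}\Pr\{|\tilde\gamma_n-\gamma|>n^{-\beta/(1+2\beta)-\delta}\}\ge1/2 .$$

**Remark 3.2.** The distributions used for Theorem 3.3 are indexed by binary digits $a_j$. These can be read off as the signs of $\sin(2^j\pi\theta)$, so the distributions form a one-parameter family. Thus having finitely many parameters is not enough for Theorem 3.2. Oscillation has to be excluded.

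**Remark 3.3.** Those distributions with finitely many nonzero digits are piecewise Pareto, and so have definable $U$. Hence no estimator satisfies Theorem 3.2 uniformly in $F$. Like the optimality theorems of Draisma et al., our results concern fixed $F$. We make no claim about efficiency, computability or behaviour in moderate samples. When $\beta(F)=-\rho$, the methods cited in Section 1 give bounds that are sharper by a factor $n^{o(1)}$.

## 4 Main results for high quantiles

For $n\le t\le\infty$, define $\hat U_n(t)$ by the same scan with three changes. Use only the approximate models. Start from $[-\infty,\infty]$. Replace $I_m$ by the closed convex hull of $\{W(\log t):W\in\mathcal C_{m,n}\}$. Let $\hat U_n(t)$ be the lower end of the final intersection.

**Theorem 4.1.** *Let $F\in D(G_\gamma)$ with $\beta=\beta(F)>0$, put $\kappa=\kappa(F)$, and let $\delta>0$. Almost surely, the following statements hold for all large $n$.*

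*(i) If $U(\infty)>0$, then*

$$\Big|\frac{\hat U_n(t)}{U(t)}-1\Big|\le n^{-\kappa+\delta}\log t\qquad\text{for } n\le t\le\exp(n^{\kappa-\delta}).$$

*(ii) If $\gamma<0$, then*

$$\sup_{n\le t\le\infty}|\hat U_n(t)-U(t)|\le n^{-(\beta-\gamma)/(1+2\beta)+\delta},$$

*where the fraction is read as $1/2$ if $\beta=\infty$.*

**Remark 4.1.** Part (i) gives a vanishing relative error at return periods beyond every power of $n$. It applies when the classical second order parameter is zero, provided that $\beta(F)>0$. Part (ii) includes the endpoint $U(\infty)$.

## 5 Proofs

We use four standard facts about o-minimal structures; see van den Dries (1998), Chapters 3, 4, 6 and 7.

**(O1)** A definable function on a half-line is eventually $C^2$, and eventually constant or strictly monotone. So it has a limit in $[-\infty,\infty]$ and eventually has constant sign. A definable property of $s$ is eventually true or eventually false.

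**(O2)** Let a 0-definable map be given on $Z\subset\mathbb R^d$. Outside a 0-definable set with empty interior, every point of $Z$ has a neighbourhood in $\mathbb R^d$ that lies in $Z$ and on which the map is $C^1$. A 0-definable set with empty interior is a finite union of 0-definable pieces, on each of which some coordinate is a function of the others.

**(O3)** A 0-definable family of nonempty sets has a 0-definable selection.

**(O4)** A discrete definable set is finite. The finite members of a definable family of sets have bounded cardinality.

Call $\theta_0\in\mathbb R^d$ *generic* if it lies in no 0-definable set with empty interior. By (O2), a 0-definable map that is defined at a generic point is defined and $C^1$ near that point.

We identify functions of $s$ that agree for large $s$. The *rank* of a definable $f$ is the least $d$ such that $f=P(\theta_0,\cdot)$ with $\theta_0\in\mathbb R^d$ and $P$ 0-definable on $\mathbb R^{d+1}$. In such a minimal representation $\theta_0$ is generic, since otherwise (O2) would eliminate a coordinate.

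We use the maximum norm on $\mathbb R^d$ and write $\partial_v$ for the derivative with respect to $\theta$ in direction $v$. The constant $C$ may change from line to line.

**Lemma 5.1.** *Let $\theta_0$ be generic. A 0-definable property of $(\theta,s)$ that holds at $\theta_0$ for all large $s$ holds on $B\times[s_0,\infty)$, for some $s_0$ and some neighbourhood $B$ of $\theta_0$. Every 0-definable function on $\mathbb R^{d+1}$ is $C^1$ on a set of this form.*

*Proof.* Let $\sigma(\theta)$ be the infimum of the $s\ge0$ beyond which the property holds at $\theta$. This is a 0-definable function, defined at $\theta_0$. It is therefore defined and bounded near $\theta_0$, which proves the first claim.

Now consider the property of being $C^1$ near $(\theta,s)$. If it were eventually false at $\theta_0$, the first claim would make it false on an open set, contrary to (O2). So it is eventually true at $\theta_0$, and the first claim applies. □

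**Lemma 5.2.** *There is a function $w(s)\downarrow0$ such that $f=o(w)$ for every definable $f$ tending to zero.*

*Proof.* Enumerate the 0-definable functions on $\mathbb R$ as $\tau_1,\tau_2,\dots$. Choose $s_j\uparrow\infty$ strictly, with $s_j>\tau_i(j)$ for $i\le j$. Put $w=j^{-1/2}$ on $[s_j,s_{j+1})$ and $w=1$ before $s_1$.

Given $f$, let $\tau(x)=\sup(\{0\}\cup\{s:|f(s)|>1/x\})$. Write $\tau=P(\theta_0,\cdot)$ with $\theta_0$ generic. By Lemma 5.1, $\tau$ is eventually bounded by the finite 0-definable function $\max_{\theta\in Q}P(\theta,\cdot)$, for a small rational box $Q$. Hence $s_j>\tau(j)$ for large $j$, and $|f|\le w^2$ eventually. □

**Lemma 5.3.** *Let $g=P(\theta_0,\cdot)$, with $P$ 0-definable and $\theta_0\in\mathbb R^d$ generic. Put $g_v=\partial_vP(\theta_0,\cdot)$.*

*(i) If $g$ is bounded at infinity, so is every $g_v$.*

*(ii) If $x>0$ is rational and $g_v(s)=o(e^{-xs})$ for some $v\ne0$, then $g$ is eventually within $e^{-xs}$ of a function of rank less than $d$.*

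*(iii) If $g_v$ eventually vanishes for some $v\ne0$, then $g$ has rank less than $d$.*

*Proof.* (i) Suppose not. By (O1), $g_v\to+\infty$ for some $v$ that is plus or minus a coordinate vector. The set of $\theta$ with $\partial_vP(\theta,s)\to+\infty$ is 0-definable, so it contains a neighbourhood $B$ of $\theta_0$. By Lemma 5.1 we may also assume that, on $B\times[s_0,\infty)$, the function $P$ is bounded and $C^1$ with $\partial_vP\ge0$. Fatou's lemma now gives $P(\theta_0+hv,s)-P(\theta_0,s)\to\infty$ for small $h>0$. This is a contradiction.

(ii) Consider those $\theta$ for which some unit vector $v$ satisfies $|\partial_vP(\theta,s)|\le e^{-xs}$ for all large $s$. They form a 0-definable set containing $\theta_0$. Select $v(\theta)$ by (O3). This vector field is $C^1$ near $\theta_0$. By Lemma 5.1, the inequality holds with $v=v(\theta)$ on some $B\times[s_0,\infty)$.

Follow the integral curve from $\theta_0$ inside $B$, for a time at most one. Some coordinate is not constant along the curve, so it is rational at some point $\theta_1$ of the curve. Then $P(\theta_1,\cdot)$ has rank less than $d$. Integration along the curve gives $|P(\theta_1,s)-g(s)|\le e^{-xs}$ for large $s$.

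(iii) Repeat (ii) with $0$ in place of $e^{-xs}$. □

Call a definable $f$ *moderate* if it is eventually nonzero and $\log|f(s)|=O(s)$. By (O1), $f(s+1)/f(s)$ then has a finite positive limit. For given $d$, write

$$\|f\|_s=\max_{0\le i<d}|f(s+i)|.$$

**Lemma 5.4.** *Let $f_1,\dots,f_d$ be moderate, with $f_j/f_{j+1}\to0$ for $j<d$. There are $C$ and $s_0$ such that, for all $c\in\mathbb R^d$ and $s\ge s_0$,*

$$\max_j|c_jf_j(s)|\le Cs^{2d-2}\,\Big\|\sum_jc_jf_j\Big\|_s .$$

*Proof.* We use induction on $d$, the case $d=1$ being trivial. For $j<d$ put

$$g_j=f_j/f_d,\qquad h_j(s)=g_j(s)-g_j(s+1).$$

Eventually $g_j$ has constant sign and $|g_j|$ decreases to zero. We claim that eventually

$$s^{-2}\le h_j(s)/g_j(s)\le1. \tag{5.1}$$

The upper bound is clear. If the lower bound failed for arbitrarily large $s$, (O1) would give $g_j(s+1)/g_j(s)>1-s^{-2}$ for all large $s$. Since $\prod_{i\ge0}(1-(s+i)^{-2})>0$, this contradicts $g_j\to0$.

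Thus the $h_j$ are moderate. For $j<d-1$ the ratio $h_j/h_{j+1}$ has a limit in $[-\infty,\infty]$. Because $g_j(s)=\sum_{i\ge0}h_j(s+i)$, this limit equals that of $g_j/g_{j+1}$, which is zero.

With $f=\sum_jc_jf_j$ we have

$$\sum_{j<d}c_jh_j(s)=\frac{f(s)}{f_d(s)}-\frac{f(s+1)}{f_d(s+1)}.$$

The induction hypothesis therefore gives $|c_jh_j(s)|\le Cs^{2d-4}\|f\|_s/|f_d(s)|$. Together with (5.1), this proves the bound for $j<d$. For $j=d$ use $c_df_d=f-\sum_{j<d}c_jf_j$. □

The next lemma is the nonlinear counterpart of Lemma 5.4.

**Lemma 5.5.** *Let $f$ be definable and bounded at infinity, and let $0<b<\beta<\infty$. There are an approximate model $(P,Q,s_0,r)$ with $Q\subset\mathbb R^d$, a point $\theta_0\in Q$, and a number $q$ with $b<q<r<\beta$, such that:*

*(i) $P(\theta_0,s)-f(s)=o(e^{-rs})$;*

*(ii) if $\theta\in Q$, $s\ge s_0$ and $\omega:=\|P(\theta,\cdot)-P(\theta_0,\cdot)\|_s\le e^{-qs}$, then*

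$$\sup_{u\ge s}|P(\theta,u)-P(\theta_0,u)|\le s^{2d}\omega .$$

*Proof.* *Removing unidentifiable parameters.* Let $d(x)$ be the least rank of a definable $g$ with $g(s)-f(s)=O(e^{-xs})$. It is nondecreasing in $x$ and at most the rank of $f$. So it has a constant value $d$ on some subinterval of $(b,\beta)$. Choose rationals $x_0<x_1<q<r<x_2$ in that subinterval.

Take $g=P(\theta_0,\cdot)$ of rank $d$, with $\theta_0\in\mathbb R^d$ generic and $g-f=O(e^{-x_2s})$. This gives (i). If $d=0$ then $Q$ is a single point, we read $\omega$ as zero, and (ii) is trivial. Assume $d\ge1$.

*The linearized problem.* Since $d(x_0)=d$, Lemma 5.3(ii) shows that no $g_v$ with $v\neq0$ is $o(e^{-x_0s})$. By (O1) and Lemma 5.3(i), each such $g_v$ eventually satisfies

$$c_ve^{-x_0s}\le|g_v(s)|\le C_v,\qquad c_v>0. \tag{5.2}$$

So the $g_v$ form a $d$-dimensional space whose nonzero members are moderate.

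This space has a basis with $f_j/f_{j+1}\to0$. Indeed, all ratios have limits, so we can take for $f_d$ a member of largest order in any basis. The functions that are $o(f_d)$ form a subspace of codimension one, and we repeat the argument there.

Each $|f_j|$ is bounded and eventually monotone, so $|f_j(u)|\le2|f_j(s)|$ for $u\ge s$ and $s$ large. Put

$$\Psi_s(\theta)=\big(P(\theta,s),\dots,P(\theta,s+d-1)\big).$$

Lemma 5.4 and (5.2) show that the following holds at $\theta=\theta_0$ for all large $s$:

$$|v|\le e^{x_1s}|\Psi_s'(\theta)v|,\qquad |\partial_vP(\theta,u)|\le s^{2d}|\Psi_s'(\theta)v|\qquad(v\in\mathbb R^d,\ u\ge s). \tag{5.3}$$

This is a 0-definable property of $(\theta,s)$. By Lemma 5.1 it holds on $B\times[s_0,\infty)$, for an open rational box $B\ni\theta_0$ and an integer $s_0$. We may assume that $P$ is bounded and $C^1$ there.

*Injectivity.* By (5.3), $\Psi_s$ is a local diffeomorphism on $B$. By (O4), its fibres in $B$ are finite, with cardinality bounded in $s$. Let $\nu(\theta,s)$ be the number of points in the fibre of $\theta$ that precede $\theta$ lexicographically.

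By (O1), $\nu(\theta_0,s)$ eventually equals a constant $\nu_0$. By Lemma 5.1, after increasing $s_0$ we have $\nu=\nu_0$ on $B'\times[s_0,\infty)$, for a neighbourhood $B'\subset B$ of $\theta_0$. Distinct points of one fibre have different values of $\nu$. Hence $\Psi_s$ is injective on $B'$ for every $s\ge s_0$.

*Integration.* Take a compact rational box $Q\subset B'$ with $\theta_0$ in its interior. Increase $s_0$ until $e^{(x_1-q)s_0}<\operatorname{dist}(\theta_0,\partial Q)$. For $\theta$ and $s$ as in (ii), solve

$$\vartheta'=\Psi_s'(\vartheta)^{-1}\{\Psi_s(\theta)-\Psi_s(\theta_0)\},\qquad\vartheta(0)=\theta_0 .$$

The vector field is continuous. By (5.3) its norm is at most $e^{x_1s}\omega\le e^{(x_1-q)s}$. So a solution exists up to time one and stays in $Q$. It satisfies $\Psi_s(\vartheta(1))=\Psi_s(\theta)$, and injectivity gives $\vartheta(1)=\theta$. By the second inequality in (5.3), the derivative of $P(\vartheta(\cdot),u)$ has modulus at most $s^{2d}\omega$ for every $u\ge s$. This proves (ii). □

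We now turn to the sample. We may write $X_i=V(E_i)$ with independent standard exponential $E_i$. Then $V_n=V\circ S_n$, where $S_n(s)=E_{n,n-[ne^{-s}]}$.

**Lemma 5.6.** *Almost surely for all large $n$, the function $V$ lies in the band, and every $W$ in the band satisfies*

$$V(s-2e_n(s))\le W(s)\le V(s+2e_n(s))\qquad(1\le s\le\ell_n). \tag{5.4}$$

*In particular (5.4) holds for $W=V_n$.*

*Proof.* Let $L^4/3\le k\le ne^{-1/2}$ and $x=L/(8\sqrt k)$. The number of $E_i$ exceeding $\log(n/k)\pm x$ is binomial. Its mean $ke^{\mp x}$ differs from $k$ by at least $L\sqrt k/16$. Bernstein's inequality gives

$$\Pr\{|E_{n,n-k}-\log(n/k)|>x\}\le2e^{-cL^2}$$

with an absolute constant $c>0$. This is summable over $k$ and $n$.

For $k=[ne^{-s}]$ we have $|\log(n/k)-s|\le1/k$. Hence, almost surely for large $n$,

$$|S_n(s)-s|\le e_n(s)/4\qquad(1/2\le s\le\ell_n+1).$$

Apply this at $s\pm e_n(s)$. Both claims follow, since $e_n\le1/L$ on $[1,\ell_n]$ and $V$ is nondecreasing. □

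From now on $F\in D(G_\gamma)$, and we work on the event of Lemma 5.6.

**Lemma 5.7.** *Fix $m$. If $V$ obeys model $m$, then $V\in\mathcal C_{m,n}$ for all large $n$. Otherwise $\mathcal C_{m,n}$ is empty for all large $n$.*

*Proof.* The first claim follows from Lemma 5.6. For the second, suppose that $W_n\in\mathcal C_{m,n}$ for infinitely many $n$, with parameters $\theta_n$. Pass to a subsequence along which $\theta_n\to\theta\in Q$. By (5.4), $W_n(s)\to V(s)$ at every continuity point $s>1$ of $V$.

For an exact model, left-continuity now gives $V=R(\theta,\cdot)$ on $(s_0,\infty)$. For an approximate model we obtain

$$\exp\{P(\theta,s)-e^{-rs}\}D_V(s)\le D_V(s+1)\le\exp\{P(\theta,s)+e^{-rs}\}D_V(s),$$

first for all but countably many $s>s_0$, and then for all $s>s_0$ by left-continuity. If $D_V(s)=0$ for such an $s$, then $V$ is eventually constant, which is impossible in a domain of attraction. So in both cases $V$ obeys the model. □

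**Lemma 5.8.** *Let $0<b<\beta(F)$. Then $p_{V_n}(L/2)-\gamma=o(w(L/2))$. Moreover, $V$ obeys an approximate model $m$, with $b<r<\beta(F)$, that has the following property. Put*

$$\sigma_n=\frac L{1+2r},\qquad\varepsilon_n=L^{2d+2}n^{-r/(1+2r)}.$$

*For all large $n$, every $W\in\mathcal C_{m,n}$ satisfies*

$$\sup_{s\ge\sigma_n}|p_W(s)-p_V(s)|\le\varepsilon_n,\qquad\sup_{\sigma_n\le s\le\sigma_n+2}|W(s)-V(s)|\le\varepsilon_nD_V(\sigma_n). \tag{5.5}$$

*Proof.* Choose $\beta\in(b,\beta(F))$ and $T$ satisfying (3.1). Put $R(s)=T(e^s)$. By (O1) and (3.1), $R$ is eventually $C^2$ with $R'>0$. Inverting (3.1) gives, for large $s$,

$$R(s-Ce^{-\beta s})\le V(s)\le R(s+Ce^{-\beta s}). \tag{5.6}$$

The domain of attraction relation for $V$ holds locally uniformly, so (5.6) implies $p_R\to\gamma$. By Cauchy's mean value theorem,

$$p_R(s)=\int_\xi^{\xi+1}R''/R'$$

for some $\xi\in(s,s+1)$. As $R''/R'$ has a limit by (O1), that limit is $\gamma$. So $R'$ varies by a bounded factor on intervals of bounded length.

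Suppose that $s$ is large, $h$ is small, and $R(s+i-h)\le W(s+i)\le R(s+i+h)$ for $i=0,1,2$. It follows that

$$|W(s)-R(s)|\le ChD_R(s),\qquad|p_W(s)-p_R(s)|\le Ch. \tag{5.7}$$

Take $W=V_n$ and use (5.4) and (5.6). This gives $p_{V_n}(L/2)=p_R(L/2)+O(n^{-c})$ for some $c>0$. The first claim now follows from Lemma 5.2.

Taking $W=V$ gives $p_V-p_R=O(e^{-\beta s})$ and $D_V\sim D_R$. Apply Lemma 5.5 to $f=p_R$. Since $r<\beta$, the function $V$ obeys the resulting model with parameter $\theta_0$, once $s_0$ has been increased.

Let $W\in\mathcal C_{m,n}$ have parameter $\theta$. Note that $e_n(\sigma_n)=Le^{-r\sigma_n}$ and $\ell_n-\sigma_n\to\infty$. By (5.4) and (5.6), we may use (5.7) with $h=CLe^{-r\sigma_n}$ for $\sigma_n\le s\le\sigma_n+d+2$, both for $W$ and for $V$. This proves the second bound in (5.5). Together with (2.1), it also gives

$$\|P(\theta,\cdot)-P(\theta_0,\cdot)\|_{\sigma_n}\le CLe^{-r\sigma_n}\le e^{-q\sigma_n}.$$

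By Lemma 5.5(ii) and (2.1), for all $s\ge\sigma_n$,

$$|p_W(s)-p_V(s)|\le CL^{2d+1}e^{-r\sigma_n}+2e^{-rs}\le\varepsilon_n. \qquad\square$$

**Proof of Theorem 3.1.** By (5.4) and the domain of attraction relation, $p_{V_n}(L/2)\to\gamma$. Since $\hat\gamma_n\in I_0$, the estimator is consistent. This also settles the case $\beta(F)=0$.

Let $\beta(F)>0$ and put $J_n=[\gamma-L/\sqrt n,\gamma+L/\sqrt n]$. By Lemmas 5.2 and 5.8, $J_n\subset I_0$ for large $n$. Fix any $m$. By Lemma 5.7, for large $n$ the survivors among the first $m$ models are exactly those that $V$ obeys. Their intervals all contain $J_n$, so none of them is skipped.

Suppose first that $V$ obeys no exact model. Take $m$ from Lemma 5.8. For large $n$ the scan reaches $m$, so $\hat\gamma_n\in I_m$. Letting $s\to\infty$ in (5.5) gives

$$|\hat\gamma_n-\gamma|\le\varepsilon_n+L/\sqrt n .$$

Since $b<\beta(F)$ was arbitrary, the assertion follows.

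Suppose next that $V$ obeys an exact model. For large $n$ the scan stops at the first such model. Put

$$\gamma_n^*=\Phi(V_n(s_0+1),\dots,V_n(s_0+N)).$$

The function $V$ is $C^1$ on $(s_0,\infty)$, so (2.2) and (5.4) give $\gamma_n^*-\gamma=O(L/\sqrt n)$. Projection onto an interval containing $\gamma$ does not increase the error. As $\kappa(F)\le1/2$, the assertion follows again. □

**Proof of Theorem 3.2.** By (O1), $U$ is eventually continuous and strictly increasing. So (3.1) holds with $T=U$ and no remainder, and $\beta(F)=\infty$.

We show that $V$ obeys an exact model. Let $d$ be its rank. Write $V=R(\theta_0,\cdot)$ on $(s_0,\infty)$, where $\theta_0\in\mathbb R^d$ is generic and $R$ is 0-definable and $C^1$ near $B\times[s_0,\infty)$. The 0-definable function $\theta\mapsto\gamma(R(\theta,\cdot))$ is defined at $\theta_0$, and hence is $C^1$ near $\theta_0$.

By Lemma 5.3(iii) and (O1), $\partial_vR(\theta_0,s)$ is eventually nonzero for each $v\ne0$. The linear forms $v\mapsto\partial_vR(\theta_0,j)$, for integers $j>s_0$, therefore have trivial common kernel. Choose $d$ of them that are independent. By the inverse function theorem, the corresponding values $R(\theta,j)$ are $C^1$ coordinates near $\theta_0$. Express $\gamma(R(\theta,\cdot))$ in these coordinates and multiply by a smooth cut-off. This gives (2.2) on a small box $Q\ni\theta_0$. For $d=0$, take $\Phi$ constant.

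We are thus in the second case of the preceding proof. Consider the first exact model that $V$ obeys. For its fixed levels $j$, the variables $\sqrt n(S_n(j)-j)$ are jointly asymptotically normal with mean zero. The delta method shows that $\sqrt n(\gamma_n^*-\gamma)$ has a centred, possibly degenerate, normal limit. With probability tending to one $\gamma_n^*\in J_n$, and then $\hat\gamma_n=\gamma_n^*$. □

**Proof of Theorem 3.3.** Choose $b>\beta$ with $b/(1+2b)<\beta/(1+2\beta)+\delta$. For digits $a_j\in\{0,1\}$, let $\log X$ have hazard rate

$$\lambda_a(y)=1+\sum_{j\ge J}a_je^{-bj}\,\mathbf 1(y\ge j),\qquad y\ge0 .$$

Take $J$ so large that $\alpha=\lambda_a(\infty)\le\min(2,b/\beta)$ for all $a$. Then $1-F_a(x)=cx^{-\alpha}(1+O(x^{-b}))$. Hence the index is $\gamma_a=1/\alpha$, and $\beta(F_a)\ge b/\alpha\ge\beta$.

Changing the digit $a_j$ changes $\gamma_a$ by at least $e^{-bj}/4$. If $\lambda$ and $\lambda'$ are the two hazard rates, the Kullback–Leibler divergence between the two laws is

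$$\int_0^\infty\Big(\lambda\log\frac\lambda{\lambda'}-\lambda+\lambda'\Big)(y)\,e^{-\int_0^y\lambda}\,dy\le e^{-2bj}\int_j^\infty e^{-y}dy=e^{-(1+2b)j}.$$

For samples of size $n_j=[e^{(1+2b)j}/j]$, the total variation distance therefore tends to zero, uniformly in the other digits.

Let $\pi_j(a)$ be the probability under $F_a$ that $|\tilde\gamma_{n_j}-\gamma_a|\ge e^{-bj}/8$. Averaged over independent fair digits, $\pi_j$ is at least $1/2-o(1)$. By Fatou's lemma applied to $1-\pi_j$, we have $\limsup_j\pi_j(a)\ge1/2$ on a set of positive probability. Finally, $e^{-bj}/8=n_j^{-b/(1+2b)+o(1)}$. □

**Proof of Theorem 4.1.** Take $m$ from Lemma 5.8. For large $n$, every surviving model up to $m$ has $V$ among its functions. Its interval then contains $U(t)$ for every $t$ and is not skipped. So it suffices to bound $W(u)-V(u)$ for $W\in\mathcal C_{m,n}$ and $u=\log t$.

Write $u=s+j$, with $s\in[\sigma_n,\sigma_n+1)$ and $j\ge1$ an integer. For $t=\infty$ take $s=\sigma_n$ and $j=\infty$. By (5.5),

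$$\Big|\log\frac{D_W(s+i)}{D_V(s+i)}\Big|\le(C+i)\varepsilon_n\qquad(i\ge0).$$

Summing the increments gives

$$|W(u)-V(u)|\le C\varepsilon_nD_V(s)+\sum_{0\le i<j}D_V(s+i)\big(e^{(C+i)\varepsilon_n}-1\big). \tag{5.8}$$

For (i), choose $b$ so that $\varepsilon_n=o(n^{-\kappa+\delta})$. Then $u\varepsilon_n\to0$ uniformly in the stated range. So (5.8) is at most $Cu\varepsilon_n(V(u)-V(s))$. Since $V(s)>0$ for large $n$, this proves (i).

For (ii), we have $D_V(s+i)\le e^{\gamma i/2}D_V(s)$ for large $n$. So (5.8) is at most

$$C\varepsilon_nD_V(s)=n^{-(r-\gamma)/(1+2r)+o(1)}.$$

Now let $b\uparrow\beta(F)$, which forces $r\to\beta(F)$. □

## 6 Examples

The real field with $\exp$ and all analytic functions restricted to compact boxes is o-minimal (van den Dries and Miller (1994)). O-minimality persists when antiderivatives of continuous definable functions of one variable are added (Speissegger (1999)). We may therefore take the following countable list of basic functions:

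* $\exp$, $\arctan$ and the normal distribution function;
* the gamma distribution functions with rational shape;
* the restrictions of $(x,a,b)\mapsto\int_0^1v^{a-1}(1-xv)^{b-1}dv$ to $[0,1/2]\times[1/m,m]^2$, for $m=2,3,\dots$.

**Definable tails.** With this choice Theorem 3.2 applies, for all admissible real parameter values, to the generalized Pareto, generalized extreme-value, Burr, Student, beta, Weibull, normal and lognormal laws. It also applies to gamma and log-gamma laws of rational shape. Finite mixtures and definable increasing transformations of these laws are covered whenever they lie in a domain of attraction. The distribution may be arbitrary below an unknown threshold.

The table lists the test distributions of Draisma et al. It gives the exponent $a$ in the rate $n^{-a}$, using the second order parameters in their Table 1.

| Distribution | Moment estimator, optimal $k$ | Theorem 3.2 |
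|---|---|---|
| Cauchy | 2/5 | at least 1/2 |
| GPD(1/4) | 1/6 | at least 1/2 |
| $H_{-1/4,-1/10}$ | 1/12 | at least 1/2 |
| GEV(−3/2) | 1/3 | at least 1/2 |
| GPD(−1/4), GEV(−1/4), $H_{-1/4,-1}$ | excluded there | at least 1/2 |

**Logarithmic bias with a nonparametric remainder.** Let $\alpha,\beta,c>0$ and $\nu\ne0$, and suppose that

$$1-F(x)=cx^{-\alpha}(\log x)^\nu\{1+O(x^{-\alpha\beta})\}.$$

The bias of (1.1) has order $1/\log(n/k)$. Nevertheless $\beta(F)\ge\beta$, so the error of $\hat\gamma_n$ is at most $n^{-\beta/(1+2\beta)+o(1)}$. By Theorem 3.3, no better exponent is available even without the logarithm.

**The Gumbel domain.** Let $\lambda,\tau,\beta,c>0$, and suppose that

$$1-F(x)=cx^\nu e^{-\lambda x^\tau}\{1+O(e^{-\beta\lambda x^\tau})\}.$$

Then $\gamma=0$ and $\beta(F)\ge\beta$. By Theorem 4.1(i), the quantile $U(n^A)$ is estimated with relative error at most $n^{-\beta/(1+2\beta)+o(1)}$, for every fixed $A\ge1$.

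## A Second order conditions

A nondecreasing function $f$ satisfies the second order condition with parameters $\xi\in\mathbb R$ and $\rho<0$ if there are $a(t)>0$ and $A(t)\to0$, of eventually constant sign, such that for all $x>0$

$$\frac1{A(t)}\Big\{\frac{f(tx)-f(t)}{a(t)}-\frac{x^\xi-1}\xi\Big\}\to\frac1\rho\Big\{\frac{x^{\xi+\rho}-1}{\xi+\rho}-\frac{x^\xi-1}\xi\Big\}. \tag{A.1}$$

Corollary 3.1 follows from Theorem 3.1 and the next result.

**Theorem A.** *Under the conditions of Corollary 3.1, $\beta(F)\ge-\rho$.*

*Proof.* Put $f=\varphi\circ U$. By de Haan and Stadtmüller (1996), Theorem 2, there is a $c>0$ such that $f(t)-c(t^\xi-1)/\xi$ is, up to sign, of extended regular variation with index $\xi+\rho$. Hence there is a constant $c_1$ such that, for every $0<\beta<-\rho$,

$$f(t)=T_0(t)+O(t^{\xi-\beta}),\qquad T_0(t)=c_1+c\,\frac{t^\xi-1}\xi .$$

Since $tT_0'(t)=ct^\xi$, for large $C$ and $t$ we get

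$$f\big(t(1-Ct^{-\beta})\big)<T_0(t)<f\big(t(1+Ct^{-\beta})\big).$$

By (O1), $\varphi$ is continuous on an interval with right end $U(\infty)$. So $T=\varphi^{-1}\circ T_0$ is well defined for large $t$, and it is definable. It satisfies

$$U\big(t(1-Ct^{-\beta})\big)<T(t)<U\big(t(1+Ct^{-\beta})\big),$$

which gives (3.1). □
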